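\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm,booktabs}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Rh}{\widehat{R}}

\begin{document}
\title{The Optimal Load of Two-Message Cache-aided Multiuser Private Information Retrieval with Uncoded Prefetching and Linear Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cache-aided multiuser private information retrieval (MuPIR), $U$ users with caches request messages from a library of $K$ messages replicated at $N$ databases, and no single database may learn anything about the requests. For $K=2$ and uncoded prefetching, Zhang, Wan, Sun, Ji and Caire gave a scheme that is optimal within a factor of $8$ in general. We give a new scheme with uncoded prefetching for all $2\le K\le U$ and $N\ge2$. For $K=2$ it improves on theirs whenever $U\ge3$, and we prove that it attains the exact memory-load trade-off of schemes with uncoded prefetching and linear answers, for every $U$, $N$ and memory size. When nonlinear answers are also allowed, the two-message scheme remains optimal under uncoded prefetching for $U\le4$, and on the first two and last two segments of the trade-off for every $U$; elsewhere it is within a factor of $9/8$ of that optimum. For general $K\le U$, it is optimal under uncoded prefetching when the memory is small. The converse for linear answers rests on a subspace inequality proved with polynomial matrices.
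\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user download one of $K$ messages from $N$ non-colluding databases without telling any of them which one. The least download per message bit is $1+\frac1N+\cdots+\frac1{N^{K-1}}$ \cite{sun}, and a cache of $M$ messages that is known to the databases multiplies this cost by $1-\frac MK$ \cite{tandon}. Caches are more useful when several users listen to the same broadcast, as in the coded caching scheme of Maddah-Ali and Niesen (MAN) \cite{man}. Yu, Maddah-Ali and Avestimehr (YMA) \cite{yma} removed the MAN transmissions that are redundant under repeated demands, and thereby found the optimal non-private load under uncoded prefetching.

Cache-aided multiuser PIR (MuPIR) joins these two problems. Zhang, Wan, Sun, Ji and Caire \cite{zhangFL} proposed the \emph{product design}, which is optimal within a factor of $8$, and determined the trade-off under uncoded prefetching for two messages and two users. In \cite{zhang}, the work closest to ours, they improved the product design for two messages and any number $U$ of users. That scheme was proved optimal for $M\ge\frac{2(U-1)(N-1)}{U(N-1)+1}$ and, under uncoded prefetching, for small $M$ when $U\le3$. Later, Vaidya and Rajan \cite{vaidya} reduced the subpacketization of the product design at the price of a larger load. Rajput and Rajan \cite{rajput} lowered the load at a small memory size in a different model, with coded caches whose assignment to the users is hidden. To our knowledge, the two-message trade-off under uncoded prefetching was not known for any $U\ge3$, even for linear schemes.

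In this paper we give a scheme with uncoded prefetching for all $2\le K\le U$ and $N\ge2$, and prove the following about it among schemes with uncoded prefetching. \emph{1)} For $K=2$ and linear answers, it is optimal for all $U$, $N$ and $M$. \emph{2)} For $K=2$ and arbitrary answers, it is optimal for all $M$ when $U\le4$, and on the first two and last two of the $U$ segments of its load curve in general. It is always within a factor of $9/8$ of the optimum. \emph{3)} For any $K\le U$ and arbitrary answers, it is optimal when $M\le\frac{K(N-1)}{NU-1}$.

The scheme takes two ideas from \cite{zhang}: some bits of each message are left uncached, and one database answers for each message separately while the others send sums. Queries are hidden by an additive mask, as in \cite{chor,shah}. What we add is a demand-dependent change of basis that puts the YMA transmissions into one fixed pattern, which saves both transmissions and uncached bits. We describe it in an exterior algebra, a tool that has been used for storage codes \cite{duursma}. The converse conditions on the answer of one database, bounds that answer as in \cite{sun,tandon}, and treats what is left as a non-private problem. The caches in that problem are no longer uncoded, so the bound of \cite{yma} does not apply. We replace it with a subspace inequality, whose proof uses the classical notion of a minimal polynomial basis \cite{forney}.

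\paragraph*{Notation convention}
We write $[n]=\{1,\ldots,n\}$, $[m:n]=\{m,\ldots,n\}$ and $A_{1:n}=(A_1,\ldots,A_n)$. The family of $t$-element subsets of $\mathcal{A}$ is $\binom{\mathcal{A}}{t}$, and $\binom nm=0$ for $m>n$. The number of users, written $K_{\rm u}$ in \cite{zhang}, is $U$. Throughout, $\beta\triangleq1-1/N$.

\section{Problem Formulation}
We use the model of \cite{zhang}. Each of $N\ge2$ databases (DBs) stores independent messages $W_1,\ldots,W_K$, uniform on $\F_2^L$. Before the demands are known, user $u\in[U]$ stores a function $Z_u$ of the messages, of at most $ML$ bits. The placement is known to the DBs. Prefetching is \emph{uncoded} if each $Z_u$ consists of the message bits in a fixed set of positions.

Given the demand vector $\bth=(\theta_1,\ldots,\theta_U)\in[K]^U$, the users jointly draw queries $Q_{1:N}^{[\bth]}$. As usual in PIR, the queries are independent of the message contents; they may depend on $\bth$ and on the placement rule. DB $n$ broadcasts an answer $A_n^{[\bth]}$ that is a function of $Q_n^{[\bth]}$ and $W_{1:K}$. A scheme must satisfy, for every $\bth$,
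\begin{equation}\label{eq:dec}
H\big(W_{\theta_u}\,|\,Q_{1:N}^{[\bth]},A_{1:N}^{[\bth]},Z_u\big)=0,\quad\forall u\in[U],
\end{equation}
and, for a random $\bth$ of full support,
\begin{equation}\label{eq:priv}
I\big(\bth;Q_n^{[\bth]},A_n^{[\bth]},W_{1:K},Z_{1:U}\big)=0,\quad\forall n\in[N].
\end{equation}
Condition \eqref{eq:priv} holds exactly when the distribution of each single query $Q_n^{[\bth]}$ does not depend on $\bth$. The \emph{load} is $R=D/L$, where $D=\sum_nH(A_n^{[\bth]})$. By privacy it is the same for all $\bth$.

The answers are \emph{linear} if, for every value of the query, each answer is a linear function of the message bits. The schemes of \cite{zhangFL,zhang,vaidya} have this property. We write $R^\star(M)$ for the infimum of the load over all schemes and all $L$, $R^\star_{\rm unc}(M)$ for the infimum under uncoded prefetching, and $R^\star_{\rm lin}(M)$ for the infimum under uncoded prefetching and linear answers. Thus $R^\star\le R^\star_{\rm unc}\le R^\star_{\rm lin}$.

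\section{Main Results}
\begin{theorem}\label{thm:ach}
For $2\le K\le U$ and $N\ge2$, the lower convex envelope of the following pairs $(M_t,R_t)$, $t\in[0:U]$, is achievable with uncoded prefetching and linear answers:
\begin{equation}\label{eq:pairs}
M_t=\frac{K(N-1)t}{NU-t},\qquad
R_t=\frac{K\binom{U-1}{t}+(N-1)\left[\binom{U}{t+1}-\binom{U-K}{t+1}\right]}{(N-1)\binom Ut+\binom{U-1}{t}}.
\end{equation}
\hfill$\square$
\end{theorem}
\begin{IEEEproof}
Section \ref{sec:scheme} achieves each pair, and memory sharing gives the envelope.
\end{IEEEproof}

For $K=2$, the pairs \eqref{eq:pairs} simplify to
\begin{equation}\label{eq:pairs2}
M_t=\frac{2(N-1)t}{NU-t},\qquad R_t=\frac{(U-t)\big(2N(U-1)-(N-1)t\big)}{(U-1)(NU-t)}.
\end{equation}
To write their envelope in closed form, define
\begin{equation}\label{eq:Gamma}
\Gamma_t(a,c)\triangleq\frac{t(t+1)\,a+(U-t)(U-t-1)\,c}{U(U-1)},\qquad
\Gamma\triangleq\min_{t\in[0:U-1]}\Gamma_t,
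\end{equation}
and
\begin{equation}\label{eq:Rhat}
\Rh(M)\triangleq2-M-\Gamma\Big(\beta\big(1-\tfrac M2\big),\tfrac M2\Big).
\end{equation}
Expanding \eqref{eq:Gamma} shows that, for every real $i$,
\begin{equation}\label{eq:id}
(U-1)\,\Gamma_t(U-i,i)=i(U-i)+(i-t)(i-t-1).
\end{equation}
For integer $i$ the last product is nonnegative, and it vanishes for $i\in\{t,t+1\}$. At $M=M_i$ the argument of $\Gamma$ in \eqref{eq:Rhat} is $\frac{N-1}{NU-i}(U-i,i)$. It follows that $\Rh(M_i)=R_i$. It also follows that $\Gamma_t$ attains the minimum at $M_t$ and at $M_{t+1}$, and hence on all of $[M_t,M_{t+1}]$. So $\Rh$ is the convex piecewise linear curve through the pairs \eqref{eq:pairs2}.

\begin{theorem}\label{thm:conv}
Let $K=2$, $U\ge2$ and $N\ge2$.
\begin{enumerate}
\item $R^\star_{\rm lin}(M)=\Rh(M)$ for all $M\in[0,2]$.
\item $R^\star_{\rm unc}(M)=\Rh(M)$ for $M\in[0,M_2]\cup[M_{U-2},2]$. If $U\le4$, this covers all $M\in[0,2]$.
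\item $\frac89\Rh(M)\le R^\star_{\rm unc}(M)\le\Rh(M)$ for all $M\in[0,2]$.\hfill$\square$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Theorem \ref{thm:ach} gives the upper bounds. The lower bounds are proved in Section \ref{sec:conv} for parts 1 and 2, and in Appendix \ref{app:gap} for part 3.
\end{IEEEproof}

Setting $\beta=1$ in \eqref{eq:Rhat} gives the non-private YMA trade-off for two messages. For linear answers, the whole cost of privacy is therefore the factor $1-1/N$ in the first argument of $\Gamma$.

\begin{corollary}(\textbf{Comparison with the earlier scheme})\label{cor:comp}
Let $K=2$, $U\ge2$ and $N\ge2$. The load $\Rh(M)$ never exceeds that of \cite[Theorem 1]{zhang}. It is strictly smaller for $\frac{2(N-1)}{3N}<M<M_2$ if $U=3$, and for $0<M<M_{U-1}$ if $U\ge4$. Moreover, against schemes with arbitrary prefetching and answers,
\[
\Rh(M)\le\frac{5N+1}{3N+3}\,R^\star(M)\le\frac53\,R^\star(M).
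\]
\hfill$\square$
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:comp}.
\end{IEEEproof}

Table \ref{tab:comp} lists the loads for $(K,U,N)=(2,4,2)$ at the inner corner points of $\Rh$. By Theorem \ref{thm:conv}, the last row is optimal under uncoded prefetching.

\begin{table}[h]
\centering
\caption{Loads for $(K,U,N)=(2,4,2)$}\label{tab:comp}
\begin{tabular}{lccc}
\toprule
 & $M=2/7$ & $M=2/3$ & $M=6/5$\\
\midrule
Product design \cite{zhangFL} & $71/42$ & $23/18$ & $7/10$\\
Scheme of \cite{zhang} & $34/21$ & $17/15$ & $3/5$\\
Theorem \ref{thm:ach} & $11/7$ & $10/9$ & $3/5$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}(\textbf{Optimality for small memory and more messages})\label{cor:small}
For $2\le K\le U$, $N\ge2$ and $M\le\frac{K(N-1)}{NU-1}$, we have $R^\star_{\rm unc}(M)=K-\frac{K+1}{2}M$.\hfill$\square$
\end{corollary}
\begin{IEEEproof}
Since $\binom U2-\binom{U-K}{2}=KU-\frac{K(K+1)}2$, the pairs \eqref{eq:pairs} with $t=0$ and $t=1$ lie on this line. The converse is the first segment of the bound in \cite{yma}, whose argument we recall. Let user $u$ cache $z_{u,k}$ bits of $W_k$. Let users $1,\ldots,K$ request $W_{\pi(1)},\ldots,W_{\pi(K)}$ for a permutation $\pi$. Revealing $Z_1,W_{\pi(1)},Z_2,W_{\pi(2)},\ldots$ in turn and using \eqref{eq:dec} gives
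\[
D\ge\sum_{i=1}^KH\big(W_{\pi(i)}\,|\,Z_{1:i},W_{\pi(1)},\ldots,W_{\pi(i-1)}\big)\ge\sum_{i=1}^K\Big(L-\sum_{u\le i}z_{u,\pi(i)}\Big).
\]
The average of $z_{u,\pi(i)}$ over $\pi$ is at most $ML/K$, so $R\ge K-\frac{K+1}2M$.
\end{IEEEproof}

\section{Examples}
Two examples with $U=3$, $N=2$ and $t=1$ show how a fixed pattern of answers can serve every demand vector.

\begin{example}(\textbf{The pair $(2/5,7/5)$ for $K=2$})\label{ex:1}

\emph{1) Cache placement:} Let $L=5$, $W_1=(a_1,\ldots,a_5)$ and $W_2=(b_1,\ldots,b_5)$. User $u\in[3]$ stores $a_u$ and $b_u$. Put $\mathbf a=(a_1,a_2,a_3)^{\rm T}$ and $\mathbf b=(b_1,b_2,b_3)^{\rm T}$.

\emph{2) Private delivery:} A query consists of four row vectors $\mathbf g_1,\ldots,\mathbf g_4\in\F_2^3$, from which a DB computes
\[
X_1=a_4+\mathbf g_1\mathbf a,\quad X_2=a_5+\mathbf g_2\mathbf a,\quad X_3=b_4+\mathbf g_3\mathbf b,\quad X_4=b_5+\mathbf g_4\mathbf b.
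\]
DB 2 receives a uniformly random query and sends all four bits. DB 1 receives the same query shifted by offsets $\bm\phi_1,\ldots,\bm\phi_4$, and sends its own values of $X_1+X_3$, $X_2$ and $X_4$. By subtraction the users learn
\[
\big(\bm\phi_1\mathbf a+\bm\phi_3\mathbf b,\ \ \bm\phi_2\mathbf a,\ \ \bm\phi_4\mathbf b\big).
\]
We choose the offsets so that this triple is $(a_3+b_1,\,a_1+a_2,\,b_1+b_2)$ for $\bth=(1,1,2)$, and $(a_1+a_3,\,a_1+a_2,\,0)$ for $\bth=(1,1,1)$. The other demands follow by relabeling users and messages.

\textit{\underline{Decodability}:} In each case the triple and the cache give $\mathbf a$ to every user requesting $W_1$, and $\mathbf b$ to every user requesting $W_2$. The two uncached bits then follow from the answer of DB 2.

\textit{\underline{Privacy}:} Each query on its own is uniform, whatever the offsets are.

\textit{\underline{Performance}:} Seven bits are sent, so the load is $7/5$. The scheme of \cite{zhang} has load $57/40$ at this memory size.\hfill$\lozenge$
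\end{example}

\begin{example}(\textbf{The pair $(3/5,9/5)$ for $K=3$})
Add a message $W_3=(c_1,\ldots,c_5)$ to Example \ref{ex:1}, let user $u$ also store $c_u$, and define $X_5,X_6$ from $W_3$ in the same way. DB 2 sends all six bits, while DB 1 sends $X_1+X_3$, $X_2+X_5$ and $X_4+X_6$. For $\bth=(1,2,3)$ we choose the offsets so that the users learn $(a_2+b_1,\,a_3+c_1,\,b_3+c_2)$. For $\bth=(1,1,2)$ and $\bth=(1,1,1)$ we set the offsets of $W_3$ to zero and obtain the triples of Example \ref{ex:1}. Relabeling covers the other demands. Decodability and privacy hold as before, and nine bits are sent.\hfill$\lozenge$
\end{example}

\section{General Achievable Scheme}\label{sec:scheme}
This section proves Theorem \ref{thm:ach}. Fix $t\in[0:U]$ and let $L=(N-1)\binom Ut+\binom{U-1}t$. Message $W_k$ consists of \emph{block bits} and \emph{extra bits}:
\[
W_{k,\cT}^b\quad\Big(b\in[N-1],\ \cT\in\tbinom{[U]}{t}\Big),\qquad\qquad
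E_{k,\cT}\quad\Big(\cT\in\tbinom{[U]\setminus\{k\}}{t}\Big).
\]
The labeling of the extra bits uses $k\le K\le U$. Let $\mathbf w_k$ be the column vector of all block bits of $W_k$.

\textit{1) Cache placement:} User $u$ stores every $W_{k,\cT}^b$ with $u\in\cT$. This is a fraction $t/U$ of the block bits. As $L=\binom Ut\frac{NU-t}{U}$, the memory size is $M_t$.

\textit{2) Private delivery:} We compute in the ring
\[
\Lambda=\F_2[e_1,\ldots,e_U]/(e_1^2,\ldots,e_U^2),
\]
the exterior algebra of $\F_2^U$. The monomials $e_\cT=\prod_{u\in\cT}e_u$ form a basis. Every linear form in $e_1,\ldots,e_U$ has square zero, so every invertible linear substitution of the variables defines a degree-preserving automorphism of $\Lambda$. Put
\[
w_k^b=\sum_{|\cT|=t}W_{k,\cT}^b\,e_\cT,\qquad
\alpha_k=\sum_{u:\,\theta_u=k}e_u,\qquad
y^b=\sum_{k=1}^K\alpha_kw_k^b.
\]
The element $y^b$ is homogeneous of degree $t+1$. Its coefficient at $e_\cS$ is the MAN transmission
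\begin{equation}\label{eq:man}
\sum_{u\in\cS}W^b_{\theta_u,\cS\setminus\{u\}}.
\end{equation}

The nonzero forms $\alpha_k$ have disjoint supports, so they are linearly independent. Hence there is an automorphism $\sigma$ as above, depending only on $\bth$, with $\sigma(\alpha_k)=e_k$ for every requested message $k$. For such $k$ and $\cT\in\binom{[U]\setminus\{k\}}t$, let $\bm\phi^b_{k,\cT}$ be the row vector for which $\bm\phi^b_{k,\cT}\mathbf w_k$ is the coefficient of $e_\cT$ in $\sigma(w_k^b)$. If $W_k$ is not requested, let $\bm\phi^b_{k,\cT}=\mathbf 0$. Since $\sigma(y^b)$ is the sum of $e_k\sigma(w_k^b)$ over the requested $k$, its coefficient at $e_\cS$ is
\begin{equation}\label{eq:normal}
\sum_{k\in\cS\cap[K]}\bm\phi^b_{k,\cS\setminus\{k\}}\mathbf w_k .
\end{equation}
The demands enter \eqref{eq:normal} only through the row vectors.

For each extra bit $E_{k,\cT}$, the users draw an independent uniform row vector $\mathbf g^N_{k,\cT}$ of the same length as $\mathbf w_k$, and set
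\[
\mathbf g^n_{k,\cT}=\mathbf g^N_{k,\cT}+\bm\phi^n_{k,\cT},\qquad n\in[N-1].
\]
The query to DB $n\in[N]$ is the list $(\mathbf g^n_{k,\cT})_{k,\cT}$. That DB computes the bits
\[
X^n_{k,\cT}=E_{k,\cT}+\mathbf g^n_{k,\cT}\mathbf w_k .
\]
DB $N$ sends all of its bits. DB $n\in[N-1]$ sends
\begin{equation}\label{eq:ans}
\sum_{k\in\cS\cap[K]}X^n_{k,\cS\setminus\{k\}}\qquad\text{for each }\cS\in\tbinom{[U]}{t+1}\text{ with }\cS\cap[K]\ne\emptyset.
\end{equation}

\textit{\underline{Decodability}:} Fix $n\in[N-1]$. From \eqref{eq:ans}, subtract the same sum of the bits $X^N_{k,\cS\setminus\{k\}}$. The extra bits and the masks cancel, leaving \eqref{eq:normal} with $b=n$. The coefficients \eqref{eq:normal} with $\cS\cap[K]=\emptyset$ are zero. Every user therefore knows $\sigma(y^n)$, and hence $y^n$.

For $\cT\not\ni u$, user $u$ takes \eqref{eq:man} with $\cS=\cT\cup\{u\}$. It has cached every term except $W^n_{\theta_u,\cT}$, which it thus recovers. In this way it learns all of $\mathbf w_{\theta_u}$. Finally it obtains each extra bit as $E_{\theta_u,\cT}=X^N_{\theta_u,\cT}-\mathbf g^N_{\theta_u,\cT}\mathbf w_{\theta_u}$.

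\textit{\underline{Privacy}:} For every $\bth$, the query to each DB is a uniform list plus a constant list. It is therefore uniform, and \eqref{eq:priv} holds.

\textit{\underline{Performance}:} DB $N$ sends $K\binom{U-1}t$ bits, and each other DB sends $\binom U{t+1}-\binom{U-K}{t+1}$ bits. Dividing the total by $L$ gives $R_t$.

\section{Converse}\label{sec:conv}
Let $K=2$ and fix a scheme with uncoded prefetching. Let user $u$ cache $z_{u,k}$ bits of $W_k$, and put
\[
c_k=\frac1U\sum_uz_{u,k},\qquad c=\frac{c_1+c_2}2\le\frac{ML}2 .
\]

\subsection{Conditioning on One Answer}
For $v\in[U]$, let $\bth^v$ be the demand vector in which user $v$ requests $W_2$ and all other users request $W_1$. Fix a DB $n$. By privacy, the queries $Q_n^{[\bth^v]}$, $v\in[U]$, have one common distribution. Draw $Q_n$ from it. Then, for each $v$, draw the other $N-1$ queries for $\bth^v$ from their conditional distribution given $Q_n$. Let $\Omega$ be the collection of all these queries, taken independent of the messages.

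Let $Y_v=A_{1:N}^{[\bth^v]}$. All of $Y_1,\ldots,Y_U$ contain the same answer $A_n$ of DB $n$. With $V=(\Omega,W_1,A_n)$, define
\[
r=H(W_2|V),\qquad \ell_u=H(W_2|Z_u,V),\qquad \kappa_{v,u}=H(W_2|Y_v,Z_u,V),
\]
and the averages
\[
\ell=\frac1U\sum_u\ell_u,\qquad \kappa=\frac1{U(U-1)}\sum_{u\ne v}\kappa_{v,u}.
\]
Given $V$, all $Y_v$ and $Z_u$ are functions of $W_2$. By \eqref{eq:dec}, $\kappa_{v,v}=0$.

\begin{lemma}\label{lem:red}
Let $0\le\lambda\le1$ and $\mu\ge0$. Suppose that $\kappa\le\lambda\ell+\mu(r-\ell)$ holds for every $n\in[N]$, and also with the roles of $W_1$ and $W_2$ exchanged. Then
\[
R\ge2-M-\lambda\beta\big(1-\tfrac M2\big)-\mu\tfrac M2 .
\]
\end{lemma}
\begin{IEEEproof}
For $u\ne v$, the triple $(Y_v,Z_u,\Omega)$ determines $W_1$ and $A_n$. Hence
\begin{align*}
D\ge H(Y_v|Z_u,\Omega)&=H(W_1,W_2|Z_u,\Omega)-H(W_1,W_2|Y_v,Z_u,\Omega)\\
&=2L-z_{u,1}-z_{u,2}-\kappa_{v,u}.
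\end{align*}
Averaging gives $D\ge2(L-c)-\kappa$. Also $r-\ell_u=H(Z_u|V)\le z_{u,2}$, so $r-\ell\le c_2$. Thus, for every $n$,
\begin{equation}\label{eq:step1}
D\ge2(L-c)-\lambda\ell-\mu c_2 .
\end{equation}

Next let $h_{n,u}=H(A_n^{[\bth]}|Q_n^{[\bth]},W_1,Z_u)$, which by privacy does not depend on $\bth$. Since $\Omega$ is independent of the messages, $\ell_u=L-z_{u,2}-h_{n,u}$. Under $\bth^u$, user $u$ decodes $W_2$, so
\[
L-z_{u,2}\le H\big(A_{1:N}^{[\bth^u]}\,|\,Q_{1:N}^{[\bth^u]},W_1,Z_u\big)\le\sum_{n=1}^Nh_{n,u}.
\]
The average of $\ell$ over $n$ is therefore at most $\beta(L-c_2)$. Averaging \eqref{eq:step1} over $n$ yields
\[
D\ge2(L-c)-\lambda\beta(L-c_2)-\mu c_2 .
\]
Exchanging the messages gives the same bound with $c_1$ in place of $c_2$. The mean of the two bounds is $D\ge(2-\lambda\beta)(L-c)-\mu c$. The right side decreases in $c$, and $c\le ML/2$.
\end{IEEEproof}

The bounds on $\kappa$ derived below hold for every $n$ and for either order of the messages, so Lemma \ref{lem:red} applies to each of them.

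\subsection{Linear Answers}
Suppose the answers are linear, and fix a value of $\Omega$. Let $\cX\subseteq\F_2^L$ be the set of $w$ for which $A_n$ vanishes at $(W_1,W_2)=(0,w)$. Let $\cK_v\subseteq\cX$ be the set of $w$ for which all of $Y_v$ vanishes there. Let $\cL_u$ be the set of $w\in\cX$ that are zero in the positions of $W_2$ cached by user $u$.

Given $V$, the message $W_2$ is uniform on a coset of $\cX$. Given also $Z_u$, it is uniform on a coset of $\cL_u$, and given $Y_v$ as well, on a coset of $\cK_v\cap\cL_u$. With expectations over $\Omega$,
\begin{equation}\label{eq:dims}
r=\mathbb E\dim\cX,\qquad\ell_u=\mathbb E\dim\cL_u,\qquad\kappa_{v,u}=\mathbb E\dim(\cK_v\cap\cL_u).
\end{equation}
In particular, $\cK_v\cap\cL_v=\{0\}$ with probability one. The next lemma needs no other information about these subspaces.

\begin{lemma}\label{lem:sub}
Let $\cX$ be a vector space of finite dimension $\rho$ over any field $\F$. Let $\cK_u,\cL_u\subseteq\cX$ be subspaces with $\cK_u\cap\cL_u=\{0\}$ for all $u\in[U]$. Then there are integers $m_1,\ldots,m_\rho\in[0:U]$ such that
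\begin{equation}\label{eq:sub}
\sum_u\dim\cL_u=\sum_{i=1}^\rho(U-m_i),\qquad
\sum_{u,v}\dim(\cK_v\cap\cL_u)\le\sum_{i=1}^\rho m_i(U-m_i).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Extending the field changes none of the dimensions. We may thus assume that $\cX=\F^\rho$ and that $\F$ contains distinct elements $x_1,\ldots,x_U$.

\emph{Step 1: Interpolation.} For a subspace $\cK\subseteq\cX$, let $\cP_d(\cK)$ be the space of polynomials $p(x)$ of degree at most $d$, with coefficients in $\cK$, such that $p(x_u)\in\cL_u$ for all $u$. Set $\cP_{-1}(\cK)=\{0\}$. Let $\cC_d(\cK)\subseteq\cK$ be the space of coefficients of $x^d$ of the polynomials in $\cP_d(\cK)$. Then
\[
\dim\cC_d(\cK)=\dim\cP_d(\cK)-\dim\cP_{d-1}(\cK).
\]
By Lagrange interpolation, evaluation at $x_1,\ldots,x_U$ is an isomorphism from $\cP_{U-1}(\cK)$ onto $\bigoplus_u(\cK\cap\cL_u)$. Hence
\begin{equation}\label{eq:interp}
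\sum_u\dim(\cK\cap\cL_u)=\sum_{d=0}^{U-1}\dim\cC_d(\cK).
\end{equation}

\emph{Step 2: A minimal basis.} Multiplication by $x$ shows that $\cC_d(\cX)\subseteq\cC_{d+1}(\cX)$. The polynomials $b\prod_u(x-x_u)$, $b\in\cX$, show that $\cC_U(\cX)=\cX$. So we can choose a basis $b_1,\ldots,b_\rho$ of $\cX$ and integers $0\le m_1\le\cdots\le m_\rho\le U$ such that $\{b_i:m_i\le d\}$ is a basis of $\cC_d(\cX)$ for every $d$. Taking $\cK=\cX$ in \eqref{eq:interp} gives the equality in \eqref{eq:sub}.

Choose $p_i\in\cP_{m_i}(\cX)$ whose coefficient of $x^{m_i}$ is $b_i$. Every $p\in\cP_d(\cX)$ is an $\F[x]$-linear combination of the $p_i$ with $m_i\le d$. Indeed, subtracting a suitable linear combination of the polynomials $x^{d-m_i}p_i$, $m_i\le d$, leaves an element of $\cP_{d-1}(\cX)$, and induction on $d$ applies.

\emph{Step 3: Counting zeros of a minor.} We claim that, for every $d\in[0:U-1]$,
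\begin{equation}\label{eq:claim}
\sum_v\dim\cC_d(\cK_v)\le\sum_{i:\,m_i\le d}m_i .
\end{equation}
Let $s=\dim\cC_d(\cX)$. If $s=0$, both sides vanish. Otherwise let $P(x)$ be the $\rho\times s$ matrix with columns $p_1,\ldots,p_s$. Pick $s$ rows on which $[b_1\cdots b_s]$ is invertible, and let $\Delta(x)$ be the minor of $P(x)$ on these rows. Then $\Delta$ is a nonzero polynomial of degree exactly $m_1+\cdots+m_s$.

Fix $v$ and let $k=\dim\cC_d(\cK_v)$. Take $f_1,\ldots,f_k\in\cP_d(\cK_v)$ whose coefficients of $x^d$ are linearly independent. The $f_j$ are then linearly independent over the field $\F(x)$, because some $k\times k$ minor of $[f_1\cdots f_k]$ has a nonzero coefficient at $x^{kd}$. By Step 2, $f_j=Pa_j$ with $a_j\in\F[x]^s$, and the $a_j$ are linearly independent over $\F(x)$ as well.

Let $\Pi$ be a constant matrix with kernel $\cK_v$. Then $\Pi Pa_j=0$ for all $j$, so $\Pi P$ has rank at most $s-k$ over $\F(x)$. Substituting $x=x_v$ cannot increase the rank. The columns of $P(x_v)$ lie in $\cL_v$, and $\Pi$ is injective on $\cL_v$ since $\cK_v\cap\cL_v=\{0\}$. Therefore
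\[
\operatorname{rank}P(x_v)=\operatorname{rank}\Pi P(x_v)\le s-k .
\]
After an invertible constant column operation, $k$ columns of $P(x)$ vanish at $x_v$. Hence $(x-x_v)^k$ divides $\Delta$. The points $x_v$ are distinct, so these multiplicities sum to at most $\deg\Delta$. This proves \eqref{eq:claim}.

Finally, sum \eqref{eq:claim} over $d\in[0:U-1]$. By \eqref{eq:interp}, the left side becomes $\sum_{u,v}\dim(\cK_v\cap\cL_u)$. On the right side, each $m_i$ appears $U-m_i$ times.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}, part 1]
Fix $t\in[0:U-1]$ and apply Lemma \ref{lem:sub} for each value of $\Omega$. Since the $m_i$ are integers, \eqref{eq:id} gives $m_i(U-m_i)\le(U-1)\Gamma_t(U-m_i,m_i)$. Summing over $i$ and using the linearity of $\Gamma_t$, we get
\[
\sum_{u\ne v}\dim(\cK_v\cap\cL_u)\le(U-1)\,\Gamma_t\Big(\sum_u\dim\cL_u,\ U\dim\cX-\sum_u\dim\cL_u\Big).
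\]
Taking expectations and using \eqref{eq:dims} gives
\begin{equation}\label{eq:key}
\kappa\le\Gamma_t(\ell,r-\ell).
\end{equation}
The two coefficients of $\Gamma_t$ lie in $[0,1]$, so Lemma \ref{lem:red} yields $R\ge2-M-\Gamma_t(\beta(1-\frac M2),\frac M2)$. Maximizing over $t$ gives $R\ge\Rh(M)$.
\end{IEEEproof}

\subsection{Arbitrary Answers}
Without linearity we use a chain-rule argument, of the kind used for coded placement in \cite{yma2}.

\begin{lemma}\label{lem:ent}
For arbitrary answers and every $q\in[2:U]$,
\begin{equation}\label{eq:q}
\kappa\le\Big(1-\frac2q\Big)\ell+\frac{2(r-\ell)}{q(q-1)} .
\end{equation}
Moreover, \eqref{eq:key} holds for $t\in\{0,1,U-2,U-1\}$.
\end{lemma}
\begin{IEEEproof}
Given $(Z_u,V)$, the variables $Y_u$ and $W_2$ determine each other. Also $H(Y_v|Z_u,V)=\ell_u-\kappa_{v,u}$. Hence
\begin{align*}
r\ge H(Y_{1:q}|V)&\ge\sum_{u=1}^qH(Y_u|Y_{1:u-1},Z_u,V)=\sum_{u=1}^qH(W_2|Y_{1:u-1},Z_u,V)\\
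&=\sum_{u=1}^q\big(\ell_u-H(Y_{1:u-1}|Z_u,V)\big)\ge\sum_{u=1}^q\Big(\ell_u-\sum_{v<u}(\ell_u-\kappa_{v,u})\Big).
\end{align*}
Averaging over all orderings of the users gives $r\ge q\ell-\binom q2(\ell-\kappa)$, which is \eqref{eq:q}.

The choices $q=2$ and $q=U$ give \eqref{eq:key} for $t=0$ and $t=U-2$. For $t=U-1$, \eqref{eq:key} reads $\kappa\le\ell$, which holds because conditioning reduces entropy.

It remains to treat $t=1$ with $U\ge3$. The argument above uses only that, given $V$, the variables $Y_u$ and $Z_u$ are functions of $W_2$ and together determine it. It therefore applies with $Y$ and $Z$ exchanged. This leaves $\kappa$ unchanged and replaces $\ell$ by $\ell'=\frac1U\sum_vH(W_2|Y_v,V)$. With $q=U$ we obtain
\[
\kappa\le\frac{U(U-3)\ell'+2r}{U(U-1)} .
\]
Now $H(W_2|Y_v,V)=H(Z_v|Y_v,V)\le H(Z_v|V)=r-\ell_v$, so $\ell'\le r-\ell$. Substituting this gives $\kappa\le\Gamma_1(\ell,r-\ell)$.
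\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}, part 2]
On $[M_t,M_{t+1}]$ the minimum in \eqref{eq:Rhat} is attained by $\Gamma_t$. Lemmas \ref{lem:red} and \ref{lem:ent} thus give $R\ge\Rh(M)$ on this interval for $t\in\{0,1,U-2,U-1\}$. The union of these intervals is $[0,M_2]\cup[M_{U-2},2]$.
\end{IEEEproof}

\section{Conclusion}
For two messages and uncoded prefetching, we determined the memory-load trade-off of MuPIR for any number of users when the answers are linear, and for up to four users when they are arbitrary. For $U\ge5$ and $M_2<M<M_{U-2}$ we have not excluded a gain from nonlinear answers, but it can be at most a factor of $9/8$. The scheme extends to all $K\le U$, where we proved optimality under uncoded prefetching only for small memory. The restriction on prefetching matters, since coded caches give a lower load already for two users \cite{zhangFL}.

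\appendices
\section{Proof of Theorem \ref{thm:conv}, Part 3}\label{app:gap}
We first show that, for $a,c\ge0$ with $a+c>0$,
\begin{equation}\label{eq:harm}
\Gamma(a,c)\ge\frac{ac}{a+c}.
\end{equation}
By homogeneity, take $(a,c)=(U-i,i)$ with real $i\in[0,U]$. By \eqref{eq:id},
\[
(U-1)\Big(\Gamma_t(U-i,i)-\frac{i(U-i)}U\Big)=\frac{i(U-i)}U-(i-t)(t+1-i).
\]
This is nonnegative if $i\notin[t,t+1]$. If $i\in[t,t+1]$, the two terms on the right are the values of $\frac{ac}{a+c}$ at $(U-i,i)$ and at $(t+1-i,i-t)$. That function is nondecreasing in each argument, so the difference is again nonnegative. This proves \eqref{eq:harm}.

By part 2 we may assume $U\ge5$ and $M<M_{U-2}$. Put $a=\beta(1-\frac M2)$ and $z=\frac M{2a}$. Then $z$ increases with $M$ and equals $\frac{U-2}2$ at $M_{U-2}$, so $z<\frac{U-2}2$. Define
\[
\psi_q(z)=1-\frac2q+\frac{2z}{q(q-1)},\qquad\psi_\infty(z)=1,\qquad h(z)=\frac{2+10z}{9(1+z)}.
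\]
By Lemmas \ref{lem:red} and \ref{lem:ent}, every scheme with uncoded prefetching has $R\ge2-M-a\psi_q(z)$ for $q\in[2:U]\cup\{\infty\}$. By \eqref{eq:harm}, $\Rh(M)\le2-M-\frac{az}{1+z}$. Since $2-M\ge2a$,
\[
9R-8\Rh(M)\ge9a\big(h(z)-\psi_q(z)\big).
\]
It suffices to find an allowed $q$ with $\psi_q(z)\le h(z)$. For $z\ge7$, take $q=\infty$. For smaller $z$ use the table below. As $h$ is concave and $\psi_q$ is affine, only the endpoints need checking.
\[
\begin{array}{c|ccccc}
\text{interval}&[0,\frac12]&[\frac12,1]&[1,\frac32]&[\frac32,\frac52]&[\frac52,7]\\[2pt]\hline
q&2&3&4&5&8\\[2pt]
\psi_q\text{ at the endpoints}&0,\ \frac12&\frac12,\ \frac23&\frac23,\ \frac34&\frac34,\ \frac{17}{20}&\frac{47}{56},\ 1\\[3pt]
h\text{ at the endpoints}&\frac29,\ \frac{14}{27}&\frac{14}{27},\ \frac23&\frac23,\ \frac{34}{45}&\frac{34}{45},\ \frac67&\frac67,\ 1
\end{array}
\]
The values $q\le5$ are allowed because $U\ge5$. The value $q=8$ is used only when $\frac52\le z<\frac{U-2}2$, which forces $U\ge8$. Hence $R\ge\frac89\Rh(M)$.

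\section{Proof of Corollary \ref{cor:comp}}\label{app:comp}
For $t\in[U-1]$, put $\eta_t=\frac{U(U-t)}{t+1}$ and $L_t=(N-1)U+\eta_t$. The load of \cite[Theorem 1]{zhang} is the lower convex envelope of $(0,2)$, $(2,0)$ and the pairs $(M'_t,\min\{R'_t,2-M'_t\})$, where
\[
M'_t=\frac{2(N-1)t}{L_t},\qquad R'_t=\frac{(N+1)\eta_t}{L_t}.
\]
By \eqref{eq:harm}, each point $(M'_t,2-M'_t)$ is strictly above the graph of $\Rh$. For $t=U-1$, the pair $(M'_t,R'_t)$ equals $(M_{U-1},R_{U-1})$.

Let $t\le U-2$. Then $\eta_t>U-t$, so $a_t\triangleq\frac1N\big((N-1)(U-t)+\eta_t\big)>U-t$. Substituting into \eqref{eq:Rhat} and using \eqref{eq:id},
\begin{align*}
\frac{L_t}{N-1}\big(R'_t-\Rh(M'_t)\big)&=\Gamma(a_t,t)-2(U-t)+\eta_t\\
&\ge\Gamma(U-t,t)-2(U-t)+\eta_t=\frac{(U-t)(U-t-1)(U-t-2)}{(U-1)(t+1)}\ge0 .
\end{align*}
The last inequality is strict if $t\le U-3$. The first is strict if $t\ge2$, because $\Gamma_j$ is strictly increasing in its first argument for $j\ge1$, and $\Gamma_0(a_t,t)=t>\Gamma(U-t,t)$. So equality is possible only for $(U,t)=(3,1)$, where $M'_1=\frac{2(N-1)}{3N}<M_1$.

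Thus all points of \cite{zhang} lie on or above the graph of the convex function $\Rh$, and so does their envelope. A convex combination of them lies on the graph only if every point used lies on the graph and $\Rh$ is affine between these points. For $M$ in the open intervals stated in the corollary, this would make $\Rh$ affine near $M_1$. But $\Rh$ has a corner at $M_1$, since the lines given by $\Gamma_0$ and $\Gamma_1$ differ at $M=0$. The improvement is therefore strict on those intervals.

For the last claim we use two bounds that hold for arbitrary prefetching: the cut-set bound $R^\star\ge2-2M$ \cite{man}, and the single-user bound $R^\star\ge(1-\frac M2)(1+\frac1N)$ \cite{tandon}. The case $M=2$ is trivial. Otherwise put $s=1-\frac M2$, $x=\frac M{2s}$ and $m=\min\{2x,\beta\}$. The two bounds say that $R^\star\ge s(2-m)$. Since $\beta\ge m$ and $x\ge m/2$, \eqref{eq:harm} gives
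\[
\Rh(M)\le s\Big(2-\frac{\beta x}{\beta+x}\Big)\le s\Big(2-\frac m3\Big).
\]
The ratio $\frac{2-m/3}{2-m}$ increases with $m$, and at $m=\beta$ it equals $\frac{5N+1}{3N+3}<\frac53$.

\end{document}
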